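# A polynomial algorithm for approximating the optimal repair strategy when component failures form a Bayesian network of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repair of a system that works only when all of its $n$ components work. Failures are dependent and are described by a Bayesian network with one node per component. A strategy may inspect, repair or replace components, and may react to everything it observes. Neither inspecting nor repairing a component costs more than replacing it. For networks of fixed treewidth $w$, we give a randomized polynomial time strategy whose expected cost is within a factor $O(8^w\log\log n)$ of the best adaptive strategy. The factor does not depend on the strength of the dependencies or the spread of the costs. Already on forests, fixed repair orders can lose a factor $\Omega(n)$, and the usual myopic rule can lose $\Omega(\log n)$. On networks with planar moral graphs, a loss of $\Omega(\log n)$ is unavoidable in polynomial time unless NP = RP. When only replacement is allowed, we give a polynomial time approximation scheme for the best repair sequence on networks of fixed treewidth.

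## 1 INTRODUCTION

A diagnostic model is useful to the extent that it tells us how to get a broken system working cheaply. This is easiest when components fail independently. [Srinivas, 1995] shows that if any broken component makes the system faulty, the best order of replacement can then be found by sorting. He closes with the case of dependent failures given by a Bayesian network. There he has an exponential algorithm, and he suggests that progress will require restrictions on the network topology.

Dependence makes inspections informative. Say a failing power supply tends to damage the boards attached to it. The supply is expensive to open and the boards are cheap to test. A burnt board points to the supply, and through it to the other boards. A run of good boards may let us leave the supply alone. A good strategy must therefore adapt to what it finds, and it must choose inspections partly for what they reveal about other components.

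In this paper we determine which topologies allow this to be done well. For networks with one node per component, under the cost model of [Srinivas, 1995], we prove two results.

- If the treewidth is a constant $w$, a randomized polynomial time strategy comes within a factor $O(8^w\log\log n)$ of the best adaptive strategy (Theorem 1).
- If the moral graph is only required to be planar, every polynomial time strategy loses a factor $\Omega(\log n)$, unless NP = RP (Theorem 2).

Assuming NP $\ne$ RP, a minor-closed class of topologies thus admits a sublogarithmic factor exactly when its treewidth is bounded. We also treat the question in its original form, where a strategy is a sequence of replacements. For fixed treewidth and fixed $\varepsilon>0$, a sequence within a factor $1+\varepsilon$ of the best sequence can be computed in polynomial time (Theorem 3).

The main idea is that finding the faults costs little more than certifying them once they are known. Every broken component has to be paid for, so we can afford to inspect any component that is fairly likely to be broken. After doing so, we can arrange to work in a subsystem where the faults already found are probably all the faults there are. Our work there can be compared with the cheapest certificate for the true state. Occasional randomized extra inspections keep us from charging the same part of that certificate too often.

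Section 2 defines the problem and shows that two simple kinds of strategy are inadequate. Section 3 bounds the optimal cost by the cost of certificates. Section 4 derives a hierarchy of subsystems from the network, and Section 5 presents and analyzes the strategy. Sections 6 and 7 treat unbounded treewidth and replacement sequences. Related work is discussed at the end.

## 2 DEFINING THE PROBLEM

Let $V=\{1,\dots,n\}$ be the components. A *world* is the set $F\subseteq V$ of components that are initially broken. We write $\mathbf F$ for the true world and $P(F)$ for the probability that $\mathbf F=F$.

The distribution is given by a Bayesian network with one binary node for each component and no other nodes. Its tables are rational and may contain zeros. A *family* consists of a node and its parents. The *moral graph* joins every two members of a family, and the treewidth of the network is the treewidth of this graph.

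There are three actions. We may replace component $i$ at cost $c_i$. We may inspect it at cost $d_i$ and learn its state. If inspection shows that it is broken, we may repair it at cost $H_i$. The costs are rational, with
$$0<d_i\le c_i,\qquad 0\le H_i\le c_i .$$
We write $d(S)=\sum_{i\in S}d_i$, and similarly $c(S)$ and $H(S)$.

An action on one component does not change any other. The system is faulty exactly when some component is still broken. Its status can be observed for free at any time, and the session ends when it works.

A *strategy* chooses each action from the earlier observations, possibly at random. Let $OPT$ be the least expected cost of any strategy. A strategy runs in polynomial time if its total computation in a session is polynomial in the length of the input. Conditioning on the system being faulty at the start divides all expected costs by the same number, so it does not affect our results.

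### 2.1 A SANITY CHECK: TWO SIMPLE KINDS OF STRATEGY

In both examples below the network is a forest, $c_i=d_i$ and $H_i=0$.

First consider strategies that inspect or replace the components in a fixed order until the system works. Take $m$ independent pairs, with $m$ even. Each pair has a cheap member of cost $1/m$ and an expensive member of cost 1. With probability $1/m$ both are broken, and otherwise neither is. Inspecting the cheap members first shows that $OPT\le2$. In any fixed order, one of the last $m/2$ expensive members is broken with probability at least $1-e^{-1/2}$. A fixed order therefore loses a factor $\Omega(n)$.

Next consider the *myopic rule*, which always inspects a component with the largest ratio of current failure probability to cost. Take $M=\ell2^\ell$ independent stars, where $\ell\ge2$. Each has a hub of cost 3 and $\ell$ leaves of cost 1. A hub is broken with probability $1/\ell$. The leaves of a working hub all work, and those of a broken hub are broken independently with probability $1/2$. Inspecting the hubs first shows that $OPT\le4M$.

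While a hub is uninspected, each of its uninspected leaves has half its failure probability and a third of its cost. So the myopic rule inspects all the leaves of a star before the hub. With probability at least $1-1/e$, some hub is broken although all its leaves work. When the rule reaches this hub, no uninspected hub has a smaller failure probability. Any uninspected leaf would have been preferred, so all $M\ell$ leaves have already been inspected. The rule loses a factor $\Omega(\ell)=\Omega(\log n)$.

## 3 A LOWER BOUND ON THE OPTIMAL COST

Fix a deterministic optimal strategy. Say that it *touches* a component when it first inspects or replaces it. Touching $i$ costs at least $d_i$.

As long as some broken component is untouched, the system status is faulty. During this time the next component touched is determined by the initial states of those touched earlier. This defines part of a decision tree. Complete it arbitrarily to a tree $T^*$ in which every subset of $V$ has a branch and every branch examines each component once.

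Let $t(F)$ be the total $d$-cost along the branch of $F$, up to and including the last member of $F$. Put $t(\emptyset)=0$. In a world $F$ of positive probability the optimal strategy pays at least $t(F)$. It also pays at least $H_i$ for each broken $i$. Hence
$$E[d(\mathbf F)]\le E[t(\mathbf F)]\le OPT,\qquad E[H(\mathbf F)]\le OPT. \tag{1}$$

### 3.1 THE COST OF A CERTIFICATE

The *evidence* $(D,Q)$, where $D\subseteq Q\subseteq V$, says that $Q$ has been inspected and that exactly the members of $D$ were broken. Its probability is
$$W(D,Q)=P(\mathbf F\cap Q=D).$$
For fixed $D$, this cannot increase when $Q$ grows.

Let $P(F)>0$. A *certificate* for $F$ is a set $C\supseteq F$ such that
$$W(F,C)\le\tfrac{21}{20}P(F).$$
In world $F$, inspecting $C$ finds every fault and makes further faults unlikely. Let $\mathrm{cert}(F)$ be the least value of $d(C)$ over certificates for $F$.

We obtain a certificate by following the branch of $F$ in $T^*$ until the examined set first becomes one. This happens at the latest when the set is $V$.

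Consider a node of $T^*$ with evidence $(D,Q)$. The inspection at this node is counted in $t(\mathbf F)$ for exactly those worlds that reach the node and differ from $D$. These have total probability $W(D,Q)-P(D)$. The only other world whose certificate can use this inspection is $D$ itself. It does so only if $Q$ is not a certificate for $D$, and then
$$P(D)<20\,[W(D,Q)-P(D)].$$
So the inspection enters a certificate with at most 21 times the probability that it enters $t(\mathbf F)$. Summing over nodes and using Equation 1 gives
$$E[\mathrm{cert}(\mathbf F)]\le21\,OPT. \tag{2}$$

## 4 INTRODUCING A HIERARCHY

Let the treewidth be a constant $w$. In polynomial time we can find a tree decomposition of the moral graph that is rooted, has at most two children per node, has depth $O(\log n)$, and has bags $B_v$ of size at most $\kappa=3w+3$ [Bodlaender, 1996; Bodlaender & Hagerup, 1998]. Let $N$ be its number of nodes. Let $h=O(\log n)$ be a power of two that bounds the number of nodes on a path from the root to a leaf.

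The *boundary* $\partial_v$ of a node $v$ is the intersection of $B_v$ with the bag of its parent. The boundary of the root is empty. Let $\bar A_v$ be the union of the bags at and below $v$, and call $A_v=\bar A_v\setminus\partial_v$ the *subsystem* of $v$. The definition of a tree decomposition gives the following facts.

- The subsystem of the root is $V$.
- The set $\bar A_v$ is the disjoint union of $B_v$ and the subsystems of the children of $v$.
- Each component belongs to at most $h$ subsystems.
- A family that meets $A_v$ is contained in $\bar A_v$.

Let $\psi_v$ be the product of the tables whose families meet $A_v$, and let $\chi_v$ be the product of the others. Then
$$P(F)=\psi_v(F\cap\bar A_v)\,\chi_v(F\setminus A_v).$$
For evidence $(D,Q)$ and a boundary state $Z\subseteq\partial_v$, define
$$W_v^Z(D,Q)=\sum_{Y\subseteq A_v:\ Y\cap Q=D\cap A_v}\psi_v(Y\cup Z).$$
This depends on the evidence only through $D\cap A_v$ and $Q\cap A_v$. It too cannot increase when $Q$ grows. The factorization gives
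$$W(D,Q)=\sum_{Z\subseteq\partial_v}W_v^Z(D,Q)\,y_Z, \tag{3}$$
where each $y_Z$ is a sum of values of $\chi_v$. Thus $y_Z\ge0$, and it depends on the evidence only through $D\setminus A_v$ and $Q\setminus A_v$. All these quantities can be computed in polynomial time by variable elimination.

### 4.1 SETTLED SUBSYSTEMS

Given evidence $(D,Q)$, the *undiscovered faults* are the members of $\mathbf F\setminus D$. Define
$$\rho_v(D,Q)=\frac{W_v^{D\cap\partial_v}(D,Q)}{\psi_v(D\cap\bar A_v)},$$
with $\rho_v=\infty$ if the denominator is zero. Condition on the evidence and on $\partial_v$ containing no undiscovered fault. By the factorization, the probability that $A_v$ contains no undiscovered fault is then $1/\rho_v$.

We call $v$ *settled* if $\rho_v(D,Q)\le8/7$. For a settled node,
$$P(A_v\text{ has an undiscovered fault and }\partial_v\text{ has none}\mid\text{evidence})\le\tfrac18. \tag{4}$$

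We also need to relate $\rho_v$ to certificates. Let $P(F)>0$ and $F\subseteq Q$. The worlds that agree with $F$ both on $Q$ and outside $A_v$ have total probability $\rho_v(F,Q)P(F)$. They are all counted in $W(F,Q)$. Hence
$$\rho_v(F,Q)\le\frac{W(F,Q)}{P(F)}. \tag{5}$$

### 4.2 COMPUTING A SHORT LIST OF CANDIDATES

A subsystem has exponentially many subsets that we might inspect. We now show that a polynomial number of candidates suffices. The method is the familiar trimming of a dynamic program, used for Bayesian networks by [de Campos, 2011]. We state it in a form that also serves in Section 7, where variables need not be binary.

Suppose each variable in $A_v$ is to receive one of at most $m$ labels. For each $j=1,\dots,m$, a label specifies a nonnegative rational price and a set of permitted states for its variable. The *profile* of a labeling records, for each $j$:

- the total price;
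- for each assignment $z$ to $\partial_v$, the sum of $\psi_v(y,z)$ over assignments $y$ to $A_v$ that use only permitted states.

**Lemma 1.** *Let $m$, the bag size and the number of states per variable be bounded by constants, and let $0<\eta\le1$. In time polynomial in the input length and $1/\eta$, we can compute a list of labelings with the following property. Every labeling has a counterpart in the list whose profile agrees with its own, entry by entry, within a factor $1+\eta$.*

*Proof.* Work upward from the leaves to $v$. At a node $u$, combine one listed labeling from each child with a labeling of $B_u\setminus\partial_u$, in all possible ways.

Prices add. The function $\psi_u$ is the product of the children's functions and of tables whose families lie in $B_u$. So each remaining entry of the profile is a nonnegative combination of products having one entry from each child. The coefficients depend on the labeling only through $B_u\setminus\partial_u$.

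Put $\delta=\eta/(2N)$. Group the combinations by rounding every nonzero entry down to a power of $1+\delta$, treating zero as a separate value. Keep one combination from each group, with its exact profile. By induction, the error at $u$ is a factor of at most $(1+\delta)^{N_u}$, where $N_u$ is the size of its subtree. This is at most $e^{\eta/2}\le1+\eta$.

A profile has a constant number of entries, each a rational of polynomial length. There are therefore polynomially many groups. ∎

Given evidence $(D,Q)$, we apply the lemma as follows. An inspected component has price zero, and only its observed state is permitted. An uninspected component $i$ is either selected, with price $d_i$ and only the working state permitted, or unselected, with price zero and both states permitted.

The result is a list $\mathcal L$ of subsets of $A_v\setminus Q$. For every $R\subseteq A_v$, some $S\in\mathcal L$ satisfies
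$$d(S)\le2d(R),\qquad W_v^Z(D,Q\cup S)\le(1+\eta)\,W_v^Z(D,Q\cup R)\ \text{ for all }Z\subseteq\partial_v. \tag{6}$$

## 5 THE REPAIR STRATEGY

Set $\eta=1/(20N)$. The strategy maintains its evidence $(D,Q)$, which is initially empty. It never replaces a component, and it repairs each broken component as soon as it is found. A *step* applies the first of the following rules whose condition holds.

**Rule 1.** If some uninspected component is broken with probability at least $1/(4\kappa)$ given the evidence, inspect it.

**Rule 2.** If some node is unsettled, choose an unsettled node $v$ whose children are all settled, and compute its list $\mathcal L$. Then:

1. Let $b$ be the least cost $d(S)$ of a set $S\in\mathcal L$ with $\rho_v(D,Q\cup S)\le8/7$.
2. Draw $J$ uniformly from $\{1,\dots,h\}$, and set the budget $\beta=2bh/J$.
3. For each $Z\subseteq\partial_v$, choose $S_Z\in\mathcal L$ to minimize $W_v^Z(D,Q\cup S_Z)$ subject to $d(S_Z)\le\beta$.
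4. Inspect every component in the union of the sets $S_Z$.

**Rule 3.** Observe the system status. If the system works, stop. Otherwise conduct a *search*: inspect components by the myopic rule until one is found to be broken.

In Rule 2, $b$ is the price of meeting the immediate need. The random budget, spent once for every boundary state, prepares the subsystem for demands that may later come from outside it.

We analyze the rules as written, so the status is consulted only in Rule 3. Stopping as soon as the system works can only lower the cost. Each search ends by finding a fault, after which the status report that began it is implied by the evidence. Hence, at the start of every step, the distribution of $\mathbf F$ given the whole history is its distribution given $\mathbf F\cap Q=D$.

### 5.1 THE COST OF INSPECTING LIKELY FAULTS

When Rule 1 inspects $i$, its cost $d_i$ is at most $4\kappa$ times the conditional expectation of $d_i\mathbf 1[i\in\mathbf F]$. No component is inspected twice. Summing over steps and using Equation 1 gives
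$$E[\text{inspection cost of Rule 1}]\le4\kappa\,OPT. \tag{7}$$

### 5.2 THE COST OF SETTLING SUBSYSTEMS

Call a step of Rule 2 at $v$ *clean* if $\bar A_v$ contains no undiscovered fault when the step begins. The strategy need not know whether a step is clean.

Since Rule 1 does not apply, $B_v$ contains an undiscovered fault with probability at most $1/4$. The children of $v$ are settled and their boundaries lie in $B_v$. By Equation 4, each child adds at most $1/8$ to the probability that the step is not clean. So, given the history,
$$P(\text{the step is clean})\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12. \tag{8}$$

In particular $\psi_v(D\cap\bar A_v)>0$. Applying Equation 6 with $R=A_v$ gives a listed set with $\rho_v(D,Q\cup S)\le1+\eta$, so $b$ is well defined. Since $\beta\ge b$, the set $S_Z$ for $Z=D\cap\partial_v$ satisfies $\rho_v(D,Q\cup S_Z)\le8/7$. It is nonempty because $v$ is unsettled. Thus every step of the strategy inspects a new component or stops.

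After a clean step at $v$, the set $D\cap\bar A_v$ never changes and $Q$ only grows. So $v$ remains settled. Each node therefore has at most one clean step.

The expected budget is $2b\sum_{j=1}^h1/j\le2b(1+\ln h)$, and there are at most $2^\kappa$ boundary states. The number $b$ is determined by the history. Hence Equation 8 gives
$$E[\text{inspection cost of Rule 2}]\le2^{\kappa+2}(1+\ln h)\;E\Big[\sum_{\text{clean steps}}b\Big]. \tag{9}$$

The next lemma bounds the last sum with no dependence on the depth of the hierarchy.

**Lemma 2.** *For every world $F$ with $P(F)>0$,*
$$E\Big[\sum_{\text{clean steps}}b\ \Big|\ \mathbf F=F\Big]\le3\,\mathrm{cert}(F).$$

*Proof.* Fix $\mathbf F=F$ and a cheapest certificate $C$. For the analysis, we maintain the part $R\subseteq C$ that has not yet been superseded. Initially $R=C$. At a clean step at $v$, let $r=d(R\cap A_v)$. If $\beta\ge2r$, we delete all of $R\cap A_v$ from $R$ at the end of the step. No other change is made to $R$.

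We claim that after $s$ clean steps,
$$F\subseteq Q\cup R,\qquad W(F,Q\cup R)\le\tfrac{21}{20}(1+\eta)^sP(F). \tag{10}$$
This holds initially, and enlarging $Q$ preserves it. Only deletions need to be checked.

At a clean step, $D$ and $F$ agree on $\bar A_v$. Equation 6, applied to $R\cap A_v$, therefore provides $S\in\mathcal L$ with
$$d(S)\le2r,\qquad W_v^Z(D,Q\cup S)\le(1+\eta)\,W_v^Z(F,Q\cup R)\ \text{ for all }Z. \tag{11}$$

Suppose $\beta\ge2r$. Then $S$ is a candidate in the choice of every $S_Z$. Let $Q'$ be the inspected set after the step, and let $R'=R\setminus A_v$. For every $Z$,
$$
\begin{aligned}
W_v^Z(F,Q'\cup R')=W_v^Z(D,Q')&\le W_v^Z(D,Q\cup S_Z)\\
&\le W_v^Z(D,Q\cup S)\le(1+\eta)\,W_v^Z(F,Q\cup R).
\end{aligned}
$$
We have $F\subseteq Q'\cup R'$ because $F\cap A_v\subseteq Q$. The sets $Q'\cup R'$ and $Q\cup R$ agree outside $A_v$, so they give the same coefficients in Equation 3. Hence $W(F,Q'\cup R')\le(1+\eta)W(F,Q\cup R)$. This proves Equation 10.

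Now consider any clean step, before $J$ is drawn. At most $N-1$ clean steps have preceded it. By Equations 11, 5 and 10,
$$\rho_v(D,Q\cup S)\le(1+\eta)\,\rho_v(F,Q\cup R)\le\tfrac{21}{20}(1+\eta)^N\le\tfrac{21}{20}e^{1/20}<\tfrac87.$$
So $S$ is a candidate in the definition of $b$, and $0<b\le2r$. We divide the clean steps into two kinds.

If $r>hb$, then $b<d(C\cap A_v)/h$. Each node has at most one clean step and each component lies in at most $h$ subsystems. These steps therefore contribute at most $d(C)$ in total.

If $r\le hb$, the deletion takes place when $J\le bh/r$. This has probability
$$\frac{\min\{h,\lfloor bh/r\rfloor\}}{h}\ge\frac{b}{2r},$$
because $bh/r\ge1$ and $b\le2r$. The step thus lowers $d(R)$ by at least $b/2$ in conditional expectation. The total decrease is at most $d(C)$, so these steps contribute at most $2d(C)$ in expectation. ∎

Combining Lemma 2 with Equations 2 and 9, we get
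$$E[\text{inspection cost of Rule 2}]\le252\cdot2^\kappa(1+\ln h)\,OPT. \tag{12}$$

### 5.3 THE COST OF SEARCHES

Condition on a history that has just reached Rule 3, before the status is observed. Let $U=\mathbf F\setminus D$. Let $\tau$ be the inspection cost of the search, with $\tau=0$ if $U$ is empty.

Until it finds a fault, the search follows a fixed sequence $i_1,i_2,\dots$. The component $i_k$ maximizes
$$P(i\in U\text{ and }i_1,\dots,i_{k-1}\notin U)/d_i .$$
Call the maximum $\lambda_k$. Put $s_0=0$ and $s_k=d_{i_1}+\dots+d_{i_k}$. Then $P(\tau=s_k)=\lambda_kd_{i_k}$.

Let $\Pi(x)$ be the longest initial segment, of cost at most $x$, of the branch of $T^*$ for the world $D$. If $U$ is nonempty, the branches of $\mathbf F$ and $D$ agree up to and including the first member of $U$. That component is broken, so it is reached within cost $t(\mathbf F)$. Hence $U\ne\emptyset$ and $t(\mathbf F)\le x$ together imply that $U$ meets $\Pi(x)$.

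For $s_{k-1}\le s<s_k$, the event $\tau>s$ means that $U$ is nonempty and avoids $i_1,\dots,i_{k-1}$. A union bound over $\Pi(s/2)$ gives
$$P(2t(\mathbf F)\le s<\tau)\le\lambda_k\,d(\Pi(s/2))\le\lambda_ks_k/2.$$
Integrating over $s$, we find
$$E[\max\{\tau-2t(\mathbf F),0\}]\le\tfrac12\sum_k\lambda_kd_{i_k}s_k=\tfrac12E[\tau].$$
Equivalently,
$$E[\tau]\le2\,E[\min\{\tau,2t(\mathbf F)\}]. \tag{13}$$

We now remove the conditioning and add up the searches. Let $\tau_j$ be the cost of search $j$, or zero if there is no such search. Then
$$\min\{\tau_j,2t(\mathbf F)\}\le\tau_j\,\mathbf 1[\text{search }j+1\text{ occurs}]+2t(\mathbf F)\,\mathbf 1[\text{search }j\text{ is the last}].$$

After search $j$, the strategy always reaches Rule 3 again. At that point $\tau_j$ is known and the root is settled. By Equation 4, another search occurs with conditional probability at most $1/8$. Writing $X=\sum_jE[\tau_j]$, Equation 13 gives
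$$X\le2\left(X/8+2E[t(\mathbf F)]\right).$$
Hence
$$E[\text{inspection cost of Rule 3}]=X\le\tfrac{16}{3}\,OPT. \tag{14}$$

### 5.4 THE TOTAL COST

The repairs cost $H(\mathbf F)$, whose expectation is at most $OPT$. Adding Equations 7, 12 and 14, the expected cost of the strategy is at most
$$\left[4\kappa+7+252\cdot2^\kappa(1+\ln h)\right]OPT.$$
There are at most $n+1$ steps, and each takes polynomial time. Since $\kappa=3w+3$ and $h=O(\log n)$, we have proved our main result.

**Theorem 1.** *Fix $w$. In the model of Section 2, with one network node per component and treewidth at most $w$, the randomized strategy above runs in polynomial time and has expected cost $O(8^w\log\log n)\cdot OPT$.*

## 6 UNBOUNDED TREEWIDTH

We now show that a sublogarithmic factor is out of reach for planar networks. We use the theorem that, for some constant $a_0>0$, it is NP-hard to approximate minimum set cover within $a_0$ times the logarithm of the instance size [Dinur & Steurer, 2014].

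Take sets $S_1,\dots,S_m$ whose union is $\{1,\dots,k\}$, where $k,m\ge2$. Let $\sigma$ be the size of a smallest cover.

Draw an array of square cells with a row for each element and a column for each set. Place a component at the center of each cell and at the midpoint of each side, with adjacent cells sharing a midpoint. Write states as bits, with 1 meaning broken. The components on the north edge of the array are always 0. Those on the west edge are *sources*, one for each element, and are broken independently with probability $p$.

Each cell is a variant of the standard exclusive-or crossover. Say cell $(e,j)$ has west bit $x$ and north bit $y$.

- The center has parents west and north, and takes the value $u=x\oplus y$.
- The east component has parents center and north, and takes the value $u\oplus y=x$.
- The south component has parents center and west, which together determine $y$. It takes the value $x\vee y$ if $e\in S_j$, and $y$ otherwise.

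Each edge of the moral graph joins a center to a midpoint, or joins the midpoints of two adjacent sides of a cell. The graph is therefore planar. The bottom component of column $j$ is broken exactly when some source in $S_j$ is broken.

Say that a component *detects* $e$ if it is broken when $e$ is the only broken source. A component of cell $(e,j)$ detects only elements of $S_j\cup\{e\}$. So any $r$ components that together detect all elements yield a cover of size at most $2r$.

Let $\nu\ge8$ be the number of components in the array, and put $p=1/(k\nu)$. The system consists of $M=8/p$ independent copies of the array, with $c_i=d_i=1$ and $H_i=0$. Its size $n=M\nu$ is polynomial in $k$ and $m$.

One strategy inspects, in each copy, the bottom components of a smallest cover. If one of them is broken, it inspects the whole copy. This shows that
$$OPT\le M(\sigma+kp\nu)\le2M\sigma. \tag{15}$$

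Now run any strategy on a sampled world. Call a copy *neglected* if it has no faults and some element is detected by none of the components touched in it. We claim that the expected number of neglected copies is at most $1/p$.

Fix the random choices of the strategy. Given a world $F$ and a neglected copy, form a world $F'$ by also breaking the source of the first undetected element in that copy. Then $P(F')\ge pP(F)$. The run on $F'$ takes the same actions as the run on $F$ until the latter ends. So, among the faulty copies of $F'$, the altered copy is the last to have a broken component touched.

Thus $F'$ determines both the altered copy and $F$. The map from pairs to worlds is injective, and the sum of $pP(F)$ over all pairs is at most 1. This proves the claim.

The expected number of faulty copies is at most $Mkp\le M/8$, and that of neglected copies is at most $1/p=M/8$. By Markov's inequality, with probability at least $1/2$, at least half the copies are neither faulty nor neglected.

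Suppose the strategy has expected cost at most $\alpha\,OPT$. By Equation 15, with probability at least $3/4$ it touches at most $8\alpha M\sigma$ components. So with probability at least $1/4$, some copy has at most $16\alpha\sigma$ touched components that together detect every element. We can recognize such a copy and obtain a cover of size at most $32\alpha\sigma$. The hardness of set cover now gives:

**Theorem 2.** *There is a constant $a>0$ such that, unless NP = RP, no randomized polynomial time strategy has expected cost at most $a\ln n\cdot OPT$ on all sufficiently large networks with planar moral graphs. This holds even if $c_i=d_i=1$ and $H_i=0$ for all $i$.*

A minor-closed class of graphs with unbounded treewidth contains every planar graph [Robertson & Seymour, 1986]. Theorems 1 and 2 therefore give a dichotomy.

**Corollary.** *Assume NP $\ne$ RP, and restrict the moral graphs in Section 2 to a minor-closed class. A randomized polynomial time strategy with approximation factor $o(\log n)$ exists if and only if the class has bounded treewidth.*

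## 7 REPLACEMENT WITHOUT INSPECTION

Now allow only replacements. A deterministic strategy is then a sequence $i_1,\dots,i_n$ that is followed until the system works. In this section the network may also contain unobserved variables with a bounded number of states. Components that are never broken can be put last, and we leave them out of the ordering.

Let $G(S)=P(\mathbf F\subseteq S)$. As in [Srinivas, 1995], the expected cost of the sequence is
$$\sum_k c_{i_k}\left[1-G(\{i_1,\dots,i_{k-1}\})\right]. \tag{16}$$

The function $G$ is nondecreasing and supermodular, and for bounded treewidth it can be evaluated in polynomial time. We use the following result of [Fokkink *et al*, 2019, Theorem 1 and Section 2.1]. For such a function and positive costs, one can compute in polynomial time an ordered partition of the components into blocks with two properties.

1. Some optimal sequence handles the blocks one after another, in the given order.
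2. Let $K$ be a block and $U$ the union of the earlier blocks, and put $g(S)=G(U\cup S)-G(U)$. Then $g(S)/c(S)\le g(K)/c(K)$ for every nonempty $S\subseteq K$.

It remains to order each block. If $g(K)=0$, all orders of $K$ have the same cost. Otherwise rescale $c$ and $g$ so that $c(K)=g(K)=1$. For an order of $K$, let $S(x)$ be its longest initial segment of cost at most $x$. The contribution of the block to Equation 16 is a nonnegative constant plus a fixed positive multiple of
$$I=1-\int_0^1g(S(x))\,dx.$$
Property 2 gives $g(S(x))\le x$, so $I\ge1/2$ for every order.

Fix $0<\varepsilon\le1$ and put $m=\lceil6/\varepsilon\rceil$. Label the members of $K$ with numbers from 1 to $m$, and let $S_j$ consist of those with label at most $j$. We want to apply Lemma 1 to the numbers $c(S_j)$ and $g(S_j)$. Before rescaling,
$$g(S_j)=P(\mathbf F\subseteq U\cup S_j\text{ and }\mathbf F\cap K\ne\emptyset).$$

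To express the second condition, add a deterministic binary variable $O_u$ for each node $u$ of the decomposition. It is the disjunction of the children's new variables and of the failures in $B_u\cap K$. Adding $O_u$ and the children's new variables to $B_u$ enlarges each bag by at most three.

For index $j$, require the new variable at the root to be 1 and every component outside $U\cup S_j$ to be working. Charge the price $c_i$ for each $i\in S_j$. The profile at the root now consists of the required numbers, and we apply Lemma 1 with $\eta=1/m$.

Take an optimal order of $K$, with value $I^*$ and initial segments $S_j^*=S(j/m)$. Monotonicity gives
$$I^*\ge1-\frac1m\sum_{j=1}^mg(S_j^*).$$
The list contains a labeling with
$$c(S_j)\le\frac{j+1}{m},\qquad g(S_j)\ge g(S_j^*)-\frac1m\qquad\text{for all }j.$$
Order $K$ by increasing label. Then $S(x)\supseteq S_j$ whenever $x\ge(j+1)/m$, so
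$$I\le1-\frac1m\sum_{j=1}^{m-2}g(S_j)\le I^*+\frac3m\le(1+\varepsilon)I^*.$$
We evaluate $I$ exactly for each listed labeling and keep the best. Doing this for every block proves:

**Theorem 3.** *Fix $w$, $q$ and $\varepsilon>0$. Suppose the failures are described by a Bayesian network of treewidth at most $w$, which may contain unobserved variables with at most $q$ states each. For any positive rational replacement costs, a replacement sequence whose expected cost is at most $1+\varepsilon$ times that of the best replacement sequence can be computed in polynomial time.*

## 8 DISCUSSION

Exact repair algorithms rely on strong assumptions about the faults. [Kalagnanam & Henrion, 1988] assume a single fault, and [Srinivas, 1995] assumes independence. [Heckerman *et al*, 1995] use a Bayesian network and choose actions with a heuristic built on probability to cost ratios. [Lín, 2014] proves that several troubleshooting problems are hard to approximate. In his reduction for dependent faults the session ends at the first successful action, whereas here every fault must be removed.

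For replacement sequences, [Pisaruk, 1992] and [Fokkink *et al*, 2019] obtain a factor 2 whenever $G$ can be evaluated, extending the decomposition of [Sidney, 1975]. Their algorithms order each block arbitrarily. Theorem 3 uses their blocks and exploits the network to order each one nearly optimally.

For adaptive strategies, the published guarantees that we know rest on different assumptions. The greedy analysis of [Golovin & Krause, 2011] requires that evidence never increase the expected benefit of an action. If benefit is measured in faults found, this fails as soon as one fault makes another more likely. [Grammel *et al*, 2016] and [Navidi *et al*, 2020] allow arbitrary dependence but work from an explicit list of worlds. Their logarithmic dependence on the length of that list becomes linear in $n$ when there are exponentially many worlds.

[Jiang *et al*, 2019] prove a polynomial lower bound on the approximation factor for finding a prescribed number of targets under general dependence. [Ghuge *et al*, 2026] obtain a logarithmic factor for that objective when each observed variable is a disjunction of a bounded number of independent variables. [Livanos *et al*, 2024] study other decision problems on graphical models, with factors that grow with the strength of the interactions. Theorem 1 permits interactions of any strength, including deterministic ones.

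Several ideas in our proof have precedents. Comparing a query strategy with the cheapest certificate is the approach of [Charikar *et al*, 2002]. Making an expensive purchase with probability inversely proportional to its price is standard in rent-or-buy problems [Awerbuch *et al*, 2004], and purchases at many scales appear in [Meyerson, 2005]. Equation 13 is a form of the factor 4 analysis of greedy search by [Feige *et al*, 2004] and [Kaplan *et al*, 2005]. The new steps are the reduction to clean steps in Equation 8 and the piecewise replacement of a probabilistic certificate in Lemma 2.

We do not know whether a constant factor can be achieved for bounded treewidth. Our constants are large, and the exponent in the running time of Lemma 1 is exponential in the treewidth. We also do not treat actions that replace a whole subsystem at a discount.

### 8.1 UNOBSERVED CAUSES

Theorem 1 uses the assumption that every network variable is a component. This is what lets Rule 1 make the boundaries predictable at an affordable cost.

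A single unobserved cause with $m$ states can still be handled, provided that the failures follow a network as in Theorem 1 given each state. Run one copy of the strategy for each state, each with its own record of evidence. Always advance the copy whose total inspection cost after its next inspection would be least, and drop any copy whose observations have become impossible.

While the system is faulty, every copy sees the status it would have seen running alone. No copy spends more than the copy for the true state needs in order to find all the faults. Since $OPT$ is at least the expected optimum given the state, the approximation factor grows by at most a factor $m$. We leave open whether Theorem 1 extends to unobserved variables spread throughout the network.
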